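\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{thmA}{Theorem A}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\calF}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{On a Short Convergence Proof of AMSGrad and AdamX}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tran and Phong repaired the convergence proof of AMSGrad for two decaying schedules of the momentum parameter. We give a short, self-contained proof of their theorem. It treats the momentum as an inexact gradient and measures the error at the next iterate. As a result, it needs neither the weighted estimate of the squared momentum used in the earlier proofs nor any repair of the telescopic sum. The bound obtained is smaller than the original one and requires no relation between $\beta_1$ and $\beta_2$. The same argument proves the theorem of Tran and Phong on AdamX with its stated constants.

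\medskip
\noindent{\sc Keywords.} AMSGrad, AdamX, regret, online convex optimization, inexact gradient.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and our contributions}

Reddi et al.\ \cite{RKK} introduced AMSGrad as a variant of Adam \cite{KB} with a regret guarantee. Tran and Phong \cite{TP} found that its analysis breaks down when the momentum parameter varies with time, and they proved a corrected theorem for the two customary schedules.

\head{Our contribution.}
We give a simpler proof of the corrected theorem, including its constants. The method is recalled in Algorithm \ref{alg}, and the notation is explained in Section \ref{prelim}.

\begin{algorithm}[H]
\caption{AMSGrad \cite{RKK}.}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $x_1\in\calF$, $\{\alpha_t\}$, $\{\beta_{1,t}\}$, $\beta_2$; initially $m_0=v_0=\hat v_0=0$
\For{$t=1,\dots,T$}
\State $g_t=\nabla f_t(x_t)$
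\State $m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t$
\State $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$
\State $\hat v_t=\max(\hat v_{t-1},v_t)$
\State $x_{t+1}=\Pi_{\calF,\sqrt{\hat v_t}}\bigl(x_t-\alpha_tm_t/\sqrt{\hat v_t}\bigr)$
\EndFor
\end{algorithmic}
\end{algorithm}

Throughout, we write $g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$ and abbreviate
\[
S=\alpha\sqrt{1+\ln T}\,\sum_{i=1}^d\norm{g_{1:T,i}}_2 .
\]

\begin{thmA}[Theorem 4.1 in \cite{TP}]
Let $\calF$ have $\ell_\infty$-diameter at most $D_\infty$, and let $\norm{\nabla f_t}_\infty\le G_\infty$ on $\calF$ for all $t$. Run Algorithm \ref{alg} with $\alpha_t=\alpha/\sqrt t$ and $\gamma=\beta_1/\sqrt{\beta_2}\le1$. Then, for some $1\le t_0\le T$,
\[
R(T)\le\frac{dD_\infty^2G_\infty}{2\alpha(1-\beta_1)}
\Bigl(\sum_{t=1}^{t_0}\sqrt t+\sqrt T+K\Bigr)
+\frac{S}{(1-\beta_1)^2\sqrt{1-\beta_2}\,(1-\gamma)},
\]
where $K=(1-\lambda)^{-2}$ for the schedule $\beta_{1,t}=\beta_1\lambda^{t-1}$ with $0<\lambda<1$, and $K=2\sqrt T$ for the schedule $\beta_{1,t}=\beta_1/t$.
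\end{thmA}

Our proof shows that the sum up to $t_0$, the factor $1/(1-\gamma)$ and the hypothesis on $\gamma$ can all be deleted. Apart from its recursion, the only property of $m_t$ that the proof uses is that it is a convex combination of $0,g_1,\dots,g_t$.

\head{Paper roadmap.}
Section \ref{prelim} fixes the setting. Section \ref{inexact} proves one inequality for gradient steps with errors. We apply it to AMSGrad in Section \ref{ams}, which completes the proof of Theorem A, and to AdamX in Section \ref{adamx}.

\head{Related works.}
Reddi et al.\ also repaired their proof, with different constants, in the arXiv version of \cite{RKK}. The simplest earlier analysis that we know is that of Alacaoglu et al.\ \cite{AMMC}. It rests on a summation by parts, and it covers constant and non-increasing schedules. The three proofs in \cite{RKK,TP,AMMC} all depend on a separate estimate of
\begin{equation}\label{oldsum}
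\sum_{t=1}^T\alpha_t\frac{m_{t,i}^2}{\sqrt{\hat v_{t,i}}}.
\end{equation}
For this estimate one expands both moving averages, compares them by the Cauchy--Schwarz or H\"older inequality, and exchanges the order of summation, assuming $\beta_1<\sqrt{\beta_2}$. Our proof contains neither \eqref{oldsum} nor a summation by parts in the momentum. It does not replace \cite{AMMC} for constant momentum, a case outside Theorem A.

The tools we use are standard. They are the three-point identity \cite{CT} and the telescoping of increasing metrics \cite{Z,DHS}. Splitting the regret at the next iterate is familiar from optimistic mirror descent \cite{RS}. The closest use is by Wang et al.\ \cite[proof of Theorem 1]{WLKL}, who split in this way, with a momentum error term, for an optimistic variant of AMSGrad. Caldas et al.\ \cite{CBS} note the error bound $D_\infty\sum_t\norm{g_t-m_t}_1$ for another optimizer (also named AdamX, but different from that of \cite{TP}). They split at the current iterate and prove their regret bound without momentum. We therefore claim no novelty for Lemma \ref{key}. Our contribution is the observation that it yields the theorems of \cite{TP} in a few lines.

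\section{Preliminaries}\label{prelim}

\head{Notation.}
Products, quotients, roots, maxima and inequalities of vectors are taken coordinatewise, with $0/0=0$. For $h\in\mathbb R^d$ with $h\ge0$, put $\norm{x}_h^2=\sum_ih_ix_i^2$, and let $\Pi_{\calF,h}(y)$ be any minimizer of $\norm{x-y}_h^2$ over $x\in\calF$. We also put
\[
G_i=\max_{1\le t\le T}|g_{t,i}|\le G_\infty .
\]

\head{Optimization setup.}
The set $\calF\subset\mathbb R^d$ is closed and convex, and $\norm{x-y}_\infty\le D_\infty$ for all $x,y\in\calF$. The functions $f_t$ are convex and differentiable, with $\norm{\nabla f_t}_\infty\le G_\infty$ on $\calF$. The regret is
\[
R(T)=\sum_{t=1}^T\bigl[f_t(x_t)-f_t(x^*)\bigr],
\qquad x^*\in\argmin_{x\in\calF}\sum_{t=1}^Tf_t(x).
\]
We always take $\alpha_t=\alpha/\sqrt t$ with $\alpha>0$, and $\beta_1,\beta_{1,t},\beta_2\in[0,1)$.

Expanding the square in the projection and dividing by $2\alpha_t$ turns the last step of Algorithm \ref{alg} into
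\begin{equation}\label{prox}
x_{t+1}\in\argmin_{x\in\calF}
\Bigl\{\ip{m_t}{x}+\tfrac12\norm{x-x_t}^2_{\sqrt{\hat v_t}/\alpha_t}\Bigr\}.
\end{equation}
Zero coordinates cause no exception: if $\hat v_{t,i}=0$, then $g_{1,i}=\dots=g_{t,i}=0$, and so $m_{t,i}=0$.

\begin{lem}\label{Sbound}
We have $\alpha\sum_{i=1}^dG_i\le S$ and $\sum_{t=1}^T\alpha_t\norm{g_t}_1\le S$.
\end{lem}

\begin{proof}
The first inequality follows from $G_i\le\norm{g_{1:T,i}}_2$. For the second, the Cauchy--Schwarz inequality and $\sum_{t=1}^T1/t\le1+\ln T$ give $\sum_t|g_{t,i}|/\sqrt t\le\sqrt{1+\ln T}\,\norm{g_{1:T,i}}_2$.
\end{proof}

\section{Momentum as an inexact gradient}\label{inexact}

The following lemma bounds the regret of a method that steps along an arbitrary vector $p_t$ in place of $g_t=\nabla f_t(x_t)$.

\begin{lem}\label{key}
Let $0=h_0\le h_1\le\dots\le h_T$ be vectors such that $g_{t,i}=0$ whenever $h_{t,i}=0$. Suppose that $x_1\in\calF$ and that $x_{t+1}$ minimizes $\ip{p_t}{x}+\frac12\norm{x-x_t}_{h_t}^2$ over $\calF$ for each $t$. Then
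\[
R(T)\le\frac{D_\infty^2}{2}\sum_{i=1}^dh_{T,i}
+\sum_{t=1}^T\sum_{i=1}^d\frac{g_{t,i}^2}{2h_{t,i}}
+D_\infty\sum_{t=1}^T\norm{g_t-p_t}_1 .
\]
\end{lem}

\begin{proof}
By convexity, $f_t(x_t)-f_t(x^*)$ is at most
\begin{equation}\label{split}
\ip{g_t}{x_t-x^*}
=\ip{p_t}{x_{t+1}-x^*}+\ip{g_t}{x_t-x_{t+1}}+\ip{g_t-p_t}{x_{t+1}-x^*}.
\end{equation}
We bound the three terms using, respectively, the first-order optimality of $x_{t+1}$, the inequality $ab\le a^2/2+b^2/2$, and the diameter of $\calF$:
\begin{align*}
\ip{p_t}{x_{t+1}-x^*}
&\le\ip{h_t(x_t-x_{t+1})}{x_{t+1}-x^*}\\
&=\tfrac12\norm{x_t-x^*}_{h_t}^2-\tfrac12\norm{x_{t+1}-x^*}_{h_t}^2-\tfrac12\norm{x_t-x_{t+1}}_{h_t}^2,\\
\ip{g_t}{x_t-x_{t+1}}
&\le\sum_{i=1}^d\frac{g_{t,i}^2}{2h_{t,i}}+\tfrac12\norm{x_t-x_{t+1}}_{h_t}^2,\\
\ip{g_t-p_t}{x_{t+1}-x^*}
&\le D_\infty\norm{g_t-p_t}_1 .
\end{align*}
When these are added, the terms $\frac12\norm{x_t-x_{t+1}}_{h_t}^2$ cancel. Summing over $t$ gives the claim, because $h_t\ge h_{t-1}$ implies
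\[
\sum_{t=1}^T\bigl(\norm{x_t-x^*}_{h_t}^2-\norm{x_{t+1}-x^*}_{h_t}^2\bigr)
\le\sum_{t=1}^T\norm{x_t-x^*}_{h_t-h_{t-1}}^2
\le D_\infty^2\sum_{i=1}^dh_{T,i}.\qedhere
\]
\end{proof}

\head{Why the earlier difficulties do not arise.}
The proofs in \cite{RKK,TP} solve the recursion of $m_t$ for $g_t$. This puts the weights $\sqrt{\hat v_t}/(\alpha_t(1-\beta_{1,t}))$ into the telescopic sum. These weights need not increase, which is the issue found in \cite{TP} and the reason for $t_0$. We take $p_t=m_t$ in \eqref{split}, so the weights are $\sqrt{\hat v_t}/\alpha_t$, and these never decrease.

Moreover, \eqref{split} pairs the displacement $x_t-x_{t+1}$ with $g_t$ rather than with $m_t$. Thus $g_{t,i}^2$ takes the place of $m_{t,i}^2$ in \eqref{oldsum}, and the resulting sum is controlled term by term by $\hat v_t\ge(1-\beta_2)g_t^2$.

\section{New convergence proof for AMSGrad}\label{ams}

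We first give a bound for an arbitrary schedule and then insert the two schedules of Theorem A.

\begin{thm}\label{main}
For every schedule $\{\beta_{1,t}\}$ and every $\beta_2$ in $[0,1)$, Algorithm \ref{alg} satisfies
\[
R(T)\le\frac{dD_\infty^2G_\infty\sqrt T}{2\alpha}
+\frac{1}{2\sqrt{1-\beta_2}}\sum_{t=1}^T\alpha_t\norm{g_t}_1
+2D_\infty\Bigl(\sum_{t=1}^T\beta_{1,t}\Bigr)\sum_{i=1}^dG_i .
\]
\end{thm}

\begin{proof}
The vector $m_t$ is a convex combination of $0,g_1,\dots,g_t$. Likewise, $v_t$ is a convex combination of $0,g_1^2,\dots,g_t^2$, in which $g_t^2$ has weight $1-\beta_2$. Hence
\begin{equation}\label{moments}
|m_{t,i}|\le G_i
\qquad\text{and}\qquad
\sqrt{1-\beta_2}\,|g_{t,i}|\le\sqrt{v_{t,i}}\le G_i .
\end{equation}
Since $\hat v_t=\max_{s\le t}v_s$, the vectors $h_t=\sqrt{\hat v_t}/\alpha_t$ are non-decreasing. By \eqref{prox}, Lemma \ref{key} applies with $p_t=m_t$. Its three terms are bounded by \eqref{moments}:
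\begin{gather*}
h_{T,i}\le\frac{G_\infty\sqrt T}{\alpha},
\qquad
\frac{g_{t,i}^2}{h_{t,i}}\le\frac{\alpha_t|g_{t,i}|}{\sqrt{1-\beta_2}},\\
|g_{t,i}-m_{t,i}|=\beta_{1,t}|g_{t,i}-m_{t-1,i}|\le2\beta_{1,t}G_i .\qedhere
\end{gather*}
\end{proof}

\begin{proof}[\bf Proof of Theorem A]
Write $\sum_{t=1}^T\beta_{1,t}=\beta_1\Lambda$, where $\Lambda=\sum_{t=1}^T\lambda^{t-1}$ or $\Lambda=\sum_{t=1}^T1/t$. Insert
\[
2D_\infty\Lambda\le\frac{D_\infty^2\Lambda^2}{2\alpha}+2\alpha
\]
into the last term of Theorem \ref{main}. Together with $\sum_iG_i\le dG_\infty$ and Lemma \ref{Sbound}, this gives
\begin{equation}\label{final}
R(T)\le\frac{dD_\infty^2G_\infty}{2\alpha}\bigl(\sqrt T+\beta_1\Lambda^2\bigr)
+\frac{\frac12+2\beta_1}{\sqrt{1-\beta_2}}\,S .
\end{equation}
Since $\frac12+2\beta_1\le1+2\beta_1\le(1-\beta_1)^{-2}$, it remains only to check that $\beta_1(1-\beta_1)\Lambda^2\le K$. For the first schedule, $\Lambda^2\le(1-\lambda)^{-2}=K$. For the second, $\beta_1(1-\beta_1)\le\frac14$ and, with $s=\ln T$,
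\[
\Lambda^2\le(1+s)^2\le8\Bigl(1+\frac s2+\frac{s^2}8\Bigr)\le8e^{s/2}=4K .
\]
So \eqref{final} implies the bound of Theorem A for every $t_0$, even with $\sum_{t\le t_0}\sqrt t$ and $1/(1-\gamma)$ removed.
\end{proof}

Theorem \ref{main} also extends the guarantee on the average regret in \cite{TP} to schedules that decay slowly or are not monotone. We state it with an upper limit, since the regret may be negative.

\begin{cor}
If $\sum_{t=1}^T\beta_{1,t}=o(T)$, and in particular if $\beta_{1,t}\to0$, then AMSGrad satisfies $\limsup_{T\to\infty}R(T)/T\le0$. If $\sum_{t=1}^T\beta_{1,t}=O(\sqrt T)$, then $R(T)\le O(\sqrt T)$.
\end{cor}

\begin{proof}
In Theorem \ref{main}, use $\sum_t\alpha_t\norm{g_t}_1\le2\alpha dG_\infty\sqrt T$ and $\sum_iG_i\le dG_\infty$.
\end{proof}

\section{New convergence proof for AdamX}\label{adamx}

The optimizer AdamX of \cite{TP} is Algorithm \ref{alg} with the update of $\hat v_t$ replaced by
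\begin{equation}\label{xrule}
\hat v_1=v_1,\qquad
\hat v_t=\max\Bigl\{\frac{(1-\beta_{1,t})^2}{(1-\beta_{1,t-1})^2}\,\hat v_{t-1},\ v_t\Bigr\}
\quad(t\ge2).
\end{equation}
Both \eqref{prox} and \eqref{moments} remain valid.

The next theorem is \cite[Theorem 5.1]{TP} without the hypothesis on $\gamma$ and without the factor $1/(1-\gamma)$ in the last term. The terms containing $D_\infty$ have the denominator $1-\beta_1$ as stated there, whereas the computation in \cite{TP} arrives at $(1-\beta_1)^2$.

\begin{thm}
If $\beta_{1,t}\le\beta_1<1$ for all $t$, then AdamX satisfies
\[
R(T)\le\frac{dD_\infty^2G_\infty}{2\alpha(1-\beta_1)}
\Bigl(\sqrt T+\sum_{t=2}^T\beta_{1,t}\sqrt{t-1}\Bigr)
+\frac{S}{(1-\beta_1)^2\sqrt{1-\beta_2}} .
\]
\end{thm}

\begin{proof}
Dividing the objective in \eqref{prox} by $1-\beta_{1,t}$ puts it in the form of Lemma \ref{key}, with
\[
p_t=g_t+\frac{\beta_{1,t}}{1-\beta_{1,t}}\,m_{t-1},
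\qquad
h_t=\frac{\sqrt{\hat v_t}}{\alpha_t(1-\beta_{1,t})}
=\frac1{\alpha_t}\max_{1\le s\le t}\frac{\sqrt{v_s}}{1-\beta_{1,s}} .
\]
The last equality follows by iterating \eqref{xrule}. It shows that $h_t$ is non-decreasing and that $h_t\ge\sqrt{v_t}/\alpha_t$. By \eqref{moments} and Lemma \ref{Sbound}, the first two terms in Lemma \ref{key} therefore add up to at most
\begin{equation}\label{xone}
\frac{dD_\infty^2G_\infty\sqrt T}{2\alpha(1-\beta_1)}+\frac{S}{2\sqrt{1-\beta_2}} .
\end{equation}

For the third term, put $M=\sum_{t=1}^T\alpha_t\norm{m_t}_1$. Since $\norm{m_t}_1\le\beta_1\norm{m_{t-1}}_1+\norm{g_t}_1$ and $\alpha_t$ decreases, we have $M\le\beta_1M+S$, that is, $M\le S/(1-\beta_1)$. Using $m_0=0$ and $\norm{m_{t-1}}_1\le dG_\infty$, we obtain
\begin{align}
D_\infty\sum_{t=1}^T\norm{g_t-p_t}_1
&\le\sum_{t=2}^T\frac{\beta_{1,t}}{1-\beta_1}
\Bigl(\frac{D_\infty^2}{2\alpha_{t-1}}+\frac{\alpha_{t-1}}2\Bigr)\norm{m_{t-1}}_1\notag\\
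&\le\frac{dD_\infty^2G_\infty}{2\alpha(1-\beta_1)}\sum_{t=2}^T\beta_{1,t}\sqrt{t-1}
+\frac{S}{2(1-\beta_1)^2}.\label{xtwo}
\end{align}
Adding \eqref{xone} and \eqref{xtwo} proves the theorem.
\end{proof}

\section{Conclusion}

Both convergence theorems of \cite{TP} follow from one elementary inequality for gradient steps with errors. For AMSGrad, momentum adds at most $2dD_\infty G_\infty\sum_t\beta_{1,t}$ to the usual regret bound without momentum. The proof needs no threshold $t_0$, no monotonicity of the schedule, and no comparison between the two moving averages.

\end{document}
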